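\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{Alternating-Offer Bargaining with Risk of Breakdown:\\ A Short Proof for Regular Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the equilibrium theorem that Liu and Erkip use to predict the rates of selfish users on a Gaussian interference channel. Two players, who use pure strategies and maximize expected payoffs, alternate offers in a regular convex bargaining problem. Each rejection carries a risk of breakdown. The theorem says that the subgame perfect equilibrium is unique, apart from how a player answers a non-equilibrium offer that leaves it indifferent, and that agreement is immediate. The proof bounds the proposer's equilibrium payoff from below only, by comparing two points with one chord. Uniqueness of the pair of equilibrium offers, usually assumed or proved separately, follows as a consequence. Neither continuity of the efficient frontier nor the one-deviation principle is used. Finally, under an explicit condition on the rates, the argument covers strong interference channels whose bargaining problem is not regular.
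\end{abstract}

\section{Introduction}

Two users of a Gaussian interference channel (IC) can often raise both of their rates by coordinating, but they must then agree on an operating point. Liu and Erkip \cite{LE11,LE10} model this negotiation as an alternating-offer bargaining game (AOBG) in which a rejection may end the talks. Their predictions rest on one theorem \cite[Theorem 2]{LE11}: for a regular bargaining problem, the AOBG has a unique subgame perfect equilibrium (SPE), whose offers are the only efficient solution of two linear equations. As explained in Section II, uniqueness has to be understood up to tie-breaking at offers that are not made in equilibrium. For the proof, they refer to the argument for \cite[Theorem 8.3]{Myerson}.

The theorem goes back to Rubinstein \cite{Rubinstein}, and the model with risk of breakdown to Binmore, Rubinstein and Wolinsky \cite{BRW}. A geometric treatment was given in \cite{Binmore}, and a proof by iterated conditional dominance in \cite{FT}. The simplest method known to us is that of Shaked and Sutton \cite{SS}, who relate the largest and smallest equilibrium payoffs in successive rounds. Its version for a general feasible set, in Osborne and Rubinstein \cite[Proposition 122.1]{OR}, is the closest predecessor of our proof. That version takes the uniqueness of the solution of the two equations as a hypothesis. To obtain the theorem of \cite{LE11} from it, one needs a second argument that verifies this hypothesis, a question treated for example by Houba \cite{Houba}.

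In this paper, one argument does both jobs. We take \emph{any} efficient solution of the equations and show that, in every SPE, a proposer gets at least what that solution assigns to it. Pareto optimality turns these lower bounds into equalities. Every solution therefore describes every SPE, and so there is only one solution. Table~\ref{tab} lists what is saved.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Shaked--Sutton method, as in \cite{OR}} & \textbf{This paper}\\ \hline
Uniqueness of the pair of offers & needs a separate proof & a consequence\\ \hline
Extreme equilibrium payoffs & supremum and infimum & infimum only\\ \hline
Frontier functions & continuous and mutually inverse & only monotone\\ \hline
Verification of the equilibrium & one-deviation principle & direct bound\\ \hline
\end{tabular}
\end{table}

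Two of the ingredients are borrowed. The infimum over subgames, together with the offer that the responder cannot refuse, is due to Shaked and Sutton. The fixed point of a monotone map is Tarski's \cite{Tarski}. What we add is the reduction to a lower bound and the chord comparison (\ref{chain}) that proves it. We are not aware of an earlier proof arranged in this way. The proof is self-contained and invokes none of the cited results.

Section II describes the game and states the theorem, and Section III proves it. Section IV applies the argument to the Gaussian multiple-access channel (MAC) and the strong IC, and Section V concludes.

The following notation is used.
\begin{itemize}
\item Bold letters are vectors in $\mathbb{R}^2$. The relations $\g\ge\w$ and $\g>\w$ are required to hold in both coordinates.
\item $q_i=1-p_i$, where $p_i$ is a probability of breakdown.
\item $C(r)=\frac12\log_2(1+r)$.
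\end{itemize}

\section{System Model and Preliminaries}

\subsection{Bargaining Problems}

The definitions are those of \cite{LE11}. A bargaining problem $(\G,\g^0)$ has a closed convex set $\G\subseteq\mathbb{R}^2$ of \emph{agreements} and a disagreement point $\g^0\in\G$, such that $\G_+=\{\g\in\G:\g\ge\g^0\}$ is bounded. The problem is \emph{regular} if some agreement is $>\g^0$ and if, for $\{i,j\}=\{1,2\}$ and every $\g\in\G$,
\begin{equation}
g_i>g_i^0\quad\Longrightarrow\quad\text{some }\g'\in\G\text{ has }g_i^0\le g_i'<g_i\text{ and }g_j'>g_j.
\label{reg}
\end{equation}
We call a point $\w\in\mathbb{R}^2$ \emph{dominated} if some agreement is $>\w$. An agreement $\g$ is \emph{efficient} if it is not dominated, and \emph{Pareto optimal} if no other agreement is $\ge\g$.

\subsection{The Game of Alternating Offers}

Fix $p_1,p_2\in(0,1)$. Player 1 offers an agreement in odd rounds, and player 2 does so in even rounds. If the other player accepts, the game ends with that agreement. If an offer of player $i$ is rejected, the game ends at $\g^0$ with probability $p_i$, and otherwise the next round begins. Strategies are pure, as in \cite{LE11}, and may depend on the whole history. Each player maximizes its expected payoff. A profile is an SPE if, after every history, neither player can gain by changing its strategy.

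\begin{definition}
A strategy profile is a \emph{threshold profile} for a pair of agreements $(\bar\g,\tilde\g)$ if, after every history,
\begin{itemize}
\item player 1 offers $\bar\g$, accepts $\tilde\g$ and every $\g$ with $g_1>\tilde g_1$, and rejects every $\g$ with $g_1<\tilde g_1$;
\item player 2 offers $\tilde\g$, accepts $\bar\g$ and every $\g$ with $g_2>\bar g_2$, and rejects every $\g$ with $g_2<\bar g_2$.
\end{itemize}
\end{definition}

\begin{theorem}\label{main}
Let $(\G,\g^0)$ be regular and let $p_1,p_2\in(0,1)$. Exactly one pair $(\bar\g,\tilde\g)$ of efficient agreements satisfies
\begin{equation}
\tilde g_1-g_1^0=q_2(\bar g_1-g_1^0),\qquad
\bar g_2-g_2^0=q_1(\tilde g_2-g_2^0).
\label{pair0}
\end{equation}
The SPEs of the AOBG are precisely the threshold profiles for this pair. In particular, every SPE ends with agreement on $\bar\g$ in round 1. There is exactly one SPE in which indifferent responders accept: player 1 offers $\bar\g$ and accepts iff $g_1\ge\tilde g_1$, and player 2 offers $\tilde\g$ and accepts iff $g_2\ge\bar g_2$.
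\end{theorem}

This is \cite[Theorem 2]{LE11} with the treatment of ties made explicit. The clause on ties cannot be dropped. The agreement $p_1\g^0+q_1\tilde\g$ differs from $\bar\g$ and gives player 2 exactly $\bar g_2$, so by Theorem~\ref{main} either answer to it is consistent with an SPE.

\section{Equilibrium of the Bargaining Game}

Translate the payoffs so that $\g^0=\zero$, and write $(\x,\y)$ for $(\bar\g,\tilde\g)$. Then (\ref{pair0}) reads
\begin{equation}
y_1=q_2x_1,\qquad x_2=q_1y_2.
\label{pair}
\end{equation}
We first find a solution of (\ref{pair}), and then show that any solution determines all equilibria.

\subsection{Existence of a Pair of Offers}

\begin{proposition}\label{exist}
In a regular problem, some pair of efficient agreements satisfies (\ref{pair}). In every such pair, both agreements are $>\zero$ and Pareto optimal.
\end{proposition}

\begin{IEEEproof}
We use (\ref{reg}) in the following form:
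\begin{equation}
\text{if }\zero\le\w\le\g\in\G\text{ and }\w\text{ is not dominated, then }\w=\g.
\label{tight}
\end{equation}
Indeed, if $g_i>w_i$, take $\g'$ from (\ref{reg}). Then $(1-\epsilon)\g+\epsilon\g'>\w$ for small $\epsilon>0$.

Let $M_i$ be the maximum of $g_i$ on the compact set $\G_+$. For $\{i,j\}=\{1,2\}$, define the nonincreasing function
\[
f_i(r)=\max\{g_i:\g\in\G_+,\ g_j\ge r\},\qquad 0\le r\le M_j.
\]
The map $T(r)=f_1(q_1f_2(q_2r))$ is nondecreasing from $[0,M_1]$ to itself. It fixes $x_1=\sup\{r:r\le T(r)\}$: monotonicity gives $x_1\le T(x_1)$, hence $T(x_1)\le T(T(x_1))$, hence $T(x_1)\le x_1$. Put $y_1=q_2x_1$, $y_2=f_2(y_1)$ and $x_2=q_1y_2$, so that $x_1=f_1(x_2)$. By the definition of $f_i$, each of $\x,\y$ is undominated and is $\le$ some agreement. By (\ref{tight}), both are efficient agreements.

Now let $(\x,\y)$ be any efficient solution of (\ref{pair}), and take an agreement $\mathbf{e}>\zero$. Suppose $x_1\le0$. Then $x_1\le y_1\le 0$. Since $\mathbf{e}$ does not dominate $\y$, we have $y_2>0$, and so $x_2<y_2$. But then $(1-\epsilon)\y+\epsilon\mathbf{e}>\x$ for small $\epsilon>0$, a contradiction. Thus $x_1>0$, and symmetrically $y_2>0$. Hence $\x,\y>\zero$, and (\ref{tight}) shows that both are Pareto optimal.
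\end{IEEEproof}

\subsection{The Chord Argument}

\begin{proposition}\label{chord}
In any bargaining problem, regular or not, let $\x,\y>\zero$ be Pareto optimal agreements that satisfy (\ref{pair}). Then the SPEs are precisely the threshold profiles for $(\x,\y)$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Threshold profiles are SPEs.} Fix the strategy of player 2. From the start of an odd round, the game can end only at $\zero$, at $\y$, or at an agreement with $g_2\ge x_2$. None of these gives player 1 more than $x_1$, since $0<y_1<x_1$ and $\x$ is Pareto optimal. Its threshold strategy obtains $x_1$. When player 1 faces an offer $\g$, it can therefore get at most $\max(g_1,q_2x_1)=\max(g_1,y_1)$, and its threshold strategy obtains this too. So that strategy is optimal from every history at which player 1 moves, and hence in every subgame. The case of player 2 is symmetric.

\emph{Step 2: The lower bound.} Fix an SPE. For each history $h$ that opens a round, on the equilibrium path or not, let $\uu(h)$ be the expected payoff vector from $h$ onward. Play from $h$ follows a single path until acceptance or breakdown, so $\uu(h)$ is a convex combination of $\zero$ and an agreement. Each player can secure $0$ by always offering $\zero$ and always rejecting. Hence $\uu(h)\in\G_+$. Let
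\[
m=\inf\{u_1(h):h\text{ opens an odd round}\}\ge 0.
\]
We claim that $m\ge x_1$. Suppose that $m<x_1$, and put
\[
v=\max\{g_2:\g\in\G_+,\ g_1\ge q_2m\}.
\]
Since $y_1=q_2x_1>q_2m$, we have $v\ge y_2>x_2$.

If $h$ opens an even round, player 1 can reject and then resume its strategy. So $u_1(h)\ge q_2m$, and therefore $u_2(h)\le v$. It follows that in odd rounds player 2 accepts every offer with $g_2>q_1v$. Hence \emph{the point $(m,q_1v)$ is not dominated}: by offering an agreement $\g>(m,q_1v)$, player 1 would secure $g_1>m$ in every odd round, contrary to the definition of $m$.

Draw the chord from $(q_2m,v)$ to $\x$, and let $-\sigma<0$ be its slope. Each endpoint is $\le$ some agreement, so by convexity every point of the chord is too. A point strictly below the chord, with first coordinate in $[q_2m,x_1)$, is thus dominated, because the chord passes above it and to its right. The undominated points $\y$ and $(m,q_1v)$ must therefore lie on or above the chord. Measuring from the right endpoint for the first and from the left endpoint for the second, we get
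\[
y_2\ge q_1y_2+\sigma p_2x_1,\qquad q_1v\ge v-\sigma p_2m.
\]
Together with $y_2\le v$, these give
\begin{equation}
\sigma p_2x_1\le p_1y_2\le p_1v\le\sigma p_2m,
\label{chain}
\end{equation}
which contradicts $m<x_1$. Thus $u_1(h)\ge x_1$ whenever $h$ opens an odd round. Symmetrically, $u_2(h)\ge y_2$ whenever $h$ opens an even round.

\emph{Step 3: The SPE is a threshold profile.} Let $h$ open an odd round. Player 2 can reject, so $u_2(h)\ge q_1y_2=x_2$. Thus $\uu(h)\ge\x$, and Pareto optimality gives $\uu(h)=\x$. Likewise $\uu(h)=\y$ when $h$ opens an even round.

A rejection in an odd round therefore yields the payoff vector $q_1\y$, which gives player 2 exactly $x_2$. So player 2 accepts when $g_2>x_2$, rejects when $g_2<x_2$, and is indifferent when $g_2=x_2$. Since $q_1\y\ne\x$, the offer prescribed at the start of an odd round must be accepted, and so it is $\x$. Even rounds are symmetric.
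\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{exist}, an efficient solution of (\ref{pair}) exists, and Proposition~\ref{chord} applies to every such solution. Hence an SPE exists, and every efficient solution equals the pair of offers made in that SPE. The solution is therefore unique. The remaining assertions follow from Proposition~\ref{chord}, since a responder is indifferent exactly at its threshold.
\end{IEEEproof}

\section{Bargaining over the Gaussian MAC and IC}

Theorem~\ref{main} applies to every rate region that gives a regular problem, and so yields \cite[Proposition 7]{LE11}. Since Proposition~\ref{chord} does not assume regularity, it also applies whenever a Pareto optimal pair can be written down directly. For powers $P_1,P_2>0$, consider the region
\[
\mathcal{C}=\{\R\ge\zero: R_1\le C(P_1),\ R_2\le C(P_2),\ R_1+R_2\le\phi\}.
\]

\begin{proposition}\label{rates}
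Let $\R^0\in\mathcal{C}$ satisfy $\Delta=\phi-R_1^0-R_2^0>0$, and put
\[
\bar\R=\R^0+\frac{\Delta}{1-q_1q_2}\,(p_1,\ q_1p_2),\qquad
\tilde\R=\R^0+\frac{\Delta}{1-q_1q_2}\,(q_2p_1,\ p_2).
\]
If $\bar R_1\le C(P_1)$ and $\tilde R_2\le C(P_2)$, then the SPEs of the AOBG for $(\mathcal{C},\R^0)$ are the threshold profiles for $(\bar\R,\tilde\R)$. All of them end with agreement on $\bar\R$ in round 1.
\end{proposition}

\begin{IEEEproof}
Both points are $>\R^0$, and they satisfy (\ref{pair0}). Both have sum rate $\phi$, because $p_1+q_1p_2=q_2p_1+p_2=1-q_1q_2$. Since $\tilde R_1<\bar R_1$ and $\bar R_2<\tilde R_2$, the hypothesis places both in $\mathcal{C}$, where they are Pareto optimal. Now apply Proposition~\ref{chord}.
\end{IEEEproof}

For the MAC, $\phi=C(P_1+P_2)$ and $R_i^0=C(P_i/(1+P_j))$ for $\{i,j\}=\{1,2\}$. Here $R_i^0+\Delta=C(P_i)$, so the hypotheses always hold and we recover \cite[Proposition 3]{LE11}.

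For the strong IC with cross gains $a,b\ge1$, the capacity region is $\mathcal{C}$ with $\phi=\min\{C(P_1+aP_2),C(bP_1+P_2)\}$ \cite{Sato,HK}. The disagreement rates are $R_1^0=C(P_1/(1+aP_2))$ and $R_2^0=C(P_2/(1+bP_1))$. This problem is regular only for $a=b=1$ \cite[Proposition 6]{LE11}, and Liu and Erkip do not analyze the AOBG in the other cases. As an illustration, take $a=3$, $b=5$, $P_1=P_2=100$ and $p_1=p_2=0.5$. Then $\bar\R\approx(2.86,1.46)$, $\tilde\R\approx(1.54,2.79)$ and $C(100)\approx3.33$. By Proposition~\ref{rates}, $\bar\R$ is the only SPE outcome.

\section{Conclusions}

For regular bargaining problems, we derived the equilibrium theorem for the AOBG from one lower bound on the proposer's payoff, proved by the chord comparison (\ref{chain}). This bound determines the equilibrium payoffs, the strategies up to ties, and the unique pair of offers. Regularity serves only to ensure that efficient solutions of the two equations exist, improve on disagreement and are Pareto optimal. The same argument therefore settles the strong interference channels that meet the conditions of Proposition~\ref{rates}.

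\end{document}
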